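# Double Amplification in the Shuffle Model: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

FLAME is a framework for differentially private federated learning in the shuffle model. Each user reports $k$ random coordinates out of $d$, and a shuffler pads every coordinate to $n_p$ entries. Its main result, double amplification, consists of a guarantee for one dimension and a guarantee for the whole vector. We prove the first at full strength with one application of Markov's inequality and one line of averaging. The second cannot be proved, because it is false: there are instances whose claimed privacy parameters tend to $(0,0)$ while the analyzer identifies a user's input with probability tending to one. We prove a replacement in which the leading factor $\beta^{1.5}\sqrt{d/n_p}$, where $\beta=k/d$, becomes $\beta\sqrt{d/n_p}$, and we show that this order is necessary. None of the proofs invokes an amplification or composition theorem.

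## Introduction

In the shuffle model, locally randomized reports are permuted before an untrusted analyzer sees them, which amplifies their privacy (Erlingsson et al. 2019; Cheu et al. 2019). Model updates in federated learning have many coordinates, so it is natural to seek further amplification by reporting only a few. The protocol SS-Double of FLAME (Liu et al. 2021) does this, and uses dummy padding to conceal how many users chose each coordinate.

FLAME states its *double amplification* in two theorems: Theorem 3 for one dimension and Theorem 4 for a vector. The known route to the first combines a shuffling theorem (Balle et al. 2019) with a subsampling theorem (Balle, Barthe, and Gaboardi 2018). The second is presented as a composition of the first. We revisit both and make the following contributions:

- We give a short, self-contained proof of the one-dimensional theorem (Theorem 1). The earlier shuffling argument splits a likelihood ratio into two tail events, applies two Chernoff bounds, and needs a side condition. We need one exponential moment. The proof also doubles the admissible range or, on the original range, halves the constant 14.
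- We disprove the vector-level theorem (Theorem 2). Thus we do not prove that statement as printed, and no proof of it exists.
- We prove a vector-level bound for every pure locally private randomizer (Theorem 3). It is tight up to a constant factor on our counterexample, and it recovers the printed bound in a restricted range (Corollary 1).

## Preliminaries

### Differential Privacy

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]+\delta$$
for all events $E$ and all datasets $X,X'$ that differ in one user. We call that user the *target*. A randomizer $\mathcal R$ is $\epsilon$-LDP if $\mathcal R(x)\le e^\epsilon\mathcal R(x')$ as measures for all $x,x'$.

The DP inequality survives post-processing. It may also be proved after conditioning on randomness that does not depend on the target's data. Excluding outcomes of probability $\eta$ then adds $\eta$ to $\delta$. For discrete distributions $P,Q$, splitting $E$ according to the likelihood ratio gives
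$$P(E)\le e^\epsilon Q(E)+\Pr_{w\sim P}\big[P(w)>e^\epsilon Q(w)\big].\tag{1}$$

The vector-level results use two textbook bounds. A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$ (Chernoff). A sum of $N$ independent variables in $[-1,1]$ deviates from its mean by at least $u$ in a given direction with probability at most $e^{-u^2/(2N)}$ (Hoeffding).

### Piles

A *pile* consists of one planted symbol $i\in\{1,2\}$ and $m$ independent random symbols. Each random symbol is 1 with probability $a$, is 2 with probability $a$, and is 0 otherwise. Only the histogram $h=(h_0,h_1,h_2)$ is observed. Its law is
$$P_i(h)=h_i\cdot\frac{m!}{h_0!\,h_1!\,h_2!}\,a^{h_1+h_2-1}(1-2a)^{h_0}.$$
Let $U$ and $V$ count the 1s and 2s among the random symbols. When 1 is planted, the observed likelihood ratio is therefore
$$\frac{P_1(h)}{P_2(h)}=\frac{U+1}{V}.\tag{2}$$

## The SS-Double Protocol

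**Users.** Each of $n$ users holds a vector in $[0,1]^d$ and independently picks a uniform $k$-subset of $[d]$. The user reports each chosen coordinate through an $\epsilon_{lk}$-LDP randomizer $\mathcal R$. We write $\beta=k/d$.

The *blanket* of $\mathcal R$ is the distribution $\omega$ defined by $\gamma\omega=\inf_x\mathcal R(x)$, where $\gamma$ is the normalizing constant. The main example, $\mathcal R_{\gamma,b}$, randomly rounds its input into $[b]$ and, with probability $\gamma$, replaces the result by a uniform value. Its blanket is uniform, and each output has probability at least
$$p=\frac{\gamma}{b}=\frac1{e^{\epsilon_{lk}}+b-1}.$$

**Shuffler.** The shuffler pads each dimension to $n_p\ge2$ entries with independent dummies drawn from $\omega$. We call the resulting multiset a *column*. The analyzer sees the $d$ columns.

FLAME does not specify what happens when more than $n_p$ reports arrive in a dimension. In that case we keep the first $n_p$, in any data-independent order of the users. Also, FLAME's Algorithm 3 keeps a user's $k$ values together in one message, which reveals more than the columns do. This does not affect Theorems 1 and 2, but Theorem 3 requires the columns to be shuffled separately.

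**Claimed Guarantees.** For $\mathcal R_{\gamma,b}$ and $0<\delta_{cd}<2\beta$, set
$$\epsilon_{ck}=\sqrt{\frac{14\log(2\beta/\delta_{cd})}{(n_p-1)\,p}},\qquad \epsilon_{cd}=\log\big(1+\beta(e^{\epsilon_{ck}}-1)\big).\tag{3}$$
Both claims inherit the range $\epsilon_{ck}\le1$ from FLAME's Lemma 1.

*Claim A (FLAME, Theorem 3).* Each column is $(\epsilon_{cd},\delta_{cd})$-DP.

*Claim B (FLAME, Theorem 4).* The whole output is $(\epsilon_c,\delta_c)$-DP, where $\delta_c=(2k+1)\delta_{cd}$ and
$$\epsilon_c=\min\Big\{2k\epsilon_{cd},\ \ \epsilon_{cd}\sqrt{4k\log(1/\delta_{cd})}+2k\epsilon_{cd}(e^{\epsilon_{cd}}-1)\Big\}.\tag{4}$$

## Double Amplification in One Dimension

**Intuition.** Fix an event, and regard its probability as a function $f$ of the one entry that the target can change. Shuffling makes $f$ nearly constant. Subsampling means that the target controls the argument of $f$ only with probability $\beta$.

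**Shuffling.** The bad event in (1) is a linear inequality in $U$ and $V$, so one exponential moment controls it.

**Lemma 1.** *Let $Y_1,\dots,Y_m$ be independent variables in $[b]$, each taking every value with probability at least $p$. For a set $E$ of multisets, let $f(y)=\Pr[\{y,Y_1,\dots,Y_m\}\in E]$. Then for all $y,z\in[b]$ and $\epsilon>0$,*
$$f(y)\le e^\epsilon f(z)+2e^{-\frac34mp\tau^2},\qquad\text{where }\tau=\tanh(\epsilon/2).$$

*Proof.* Assume $y\ne z$. Each $Y_i$ equals $y$ with probability $p$, equals $z$ with probability $p$, and otherwise follows some leftover law. Take a pile with $a=p$. Turn its 1s into $y$ and its 2s into $z$. Assign its 0s to a uniformly random set of indices $i$, and draw these entries from their leftover laws. This produces the multiset containing $y$ if 1 was planted, and the one containing $z$ if 2 was planted. By (1) and (2),
$$f(y)\le e^\epsilon f(z)+\Pr[U+1>e^\epsilon V].$$

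Since $e^\epsilon=\frac{1+\tau}{1-\tau}$, the last event says that $1-\tau+(U-V)-\tau(U+V)>0$. Multiply by $\tau$, exponentiate, and apply Markov's inequality:
$$\Pr[U+1>e^\epsilon V]\le e^{\tau(1-\tau)}\big(1-2p+2p\,e^{-\tau^2}\cosh\tau\big)^m .$$
As $0<\tau<1$, we have $e^{\tau(1-\tau)}\le e^{1/4}<2$ and $e^{-\tau^2}\cosh\tau\le e^{-\tau^2/2}\le1-\frac38\tau^2$. The bound follows. ∎

**Subsampling.** It remains to average $f$.

**Theorem 1 (Claim A).** *Let $\epsilon_{ck}\le2$ in (3). Then every column of SS-Double with $\mathcal R_{\gamma,b}$ is $(\epsilon_{cd},\delta_{cd})$-DP.*

*Proof.* Condition on the other users' index sets and on the order of the users. If $n_p$ other reports precede the target, the column does not depend on the target. Otherwise it consists of $m=n_p-1$ entries as in Lemma 1 and one more entry. With probability $\beta$ this last entry is the target's report. With probability $1-\beta$ it is a dummy or another user's report.

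Fix an event $E$, and let $q$ and $q'$ be its conditional probabilities under $X$ and $X'$. Both are averages of $f$, and the parts of weight $1-\beta$ coincide. By concavity, $\tanh(\epsilon/2)\ge\epsilon/3$ on $[0,2]$. So at $\epsilon=\epsilon_{ck}$ the additive term in Lemma 1 is at most $2e^{-mp\epsilon_{ck}^2/14}=\delta_{cd}/\beta$. Therefore
$$q-q'\le\beta(\max f-\min f)\le\beta(e^{\epsilon_{ck}}-1)\min f+\delta_{cd}\le(e^{\epsilon_{cd}}-1)\,q'+\delta_{cd}.\qquad∎$$

**Range of Validity.** On $[0,1]$ we have $\tanh(\epsilon/2)\ge0.46\,\epsilon$. So if $\epsilon_{ck}\le1$, the same proof allows 7 in place of 14 in (3).

Some upper bound on $\epsilon_{ck}$ is necessary. Take $\beta=1$, $b=2$, $n_p=n$, $p=1/n$ and $\delta_{cd}=1/8$, so that $\epsilon_{ck}$ stays bounded as $n$ grows. The event that no entry equals 2 has probability at least $1/4$ when every input rounds to 1. It has probability at most $1/n$ when the target's input rounds to 2.

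## Double Amplification for Vectors

**Challenge.** Formula (4) composes only $2k$ columns, which would be appropriate if the target's index sets were fixed. However, it charges each column only $\epsilon_{cd}$, which relies on those sets being random and hidden. The sampling is thus counted twice. Adding up all the entries exposes the error.

**Theorem 2.** *Claim B is false. There is a sequence of instances with $\epsilon_{ck}\le1$ and $n=n_p$ on which the claimed $\epsilon_c$ and $\delta_c$ tend to 0, while one event has probability tending to 1 under $X$ and to 0 under $X'$.*

*Proof.* Take $b=2$ and $e^{\epsilon_{lk}}=3$, so that $p=1/4$. Label the two outputs $\pm1$, and let $n\le n_p$. Give the other users the midpoint of the two rounding levels in every coordinate. Their reports, like the dummies, are then fair signs. Let all the target's coordinates round to $+1$ in $X$ and to $-1$ in $X'$.

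Let $T$ be the sum of all $dn_p$ entries. It is a sum of independent signs. Exactly $k$ of them have mean $1/2$ under $X$ and $-1/2$ under $X'$, and the rest have mean 0. Put $\kappa=k/\sqrt{dn_p}=\beta\sqrt{d/n_p}$. Hoeffding's inequality gives
$$\Pr_X[T>0]\ge1-e^{-\kappa^2/8},\qquad \Pr_{X'}[T>0]\le e^{-\kappa^2/8}.$$

Now let $t\to\infty$ through the integers, with
$$d=t^5,\qquad k=t^3,\qquad \delta_{cd}=t^{-10},\qquad n=n_p=1+\lceil56\log(2t^8)\rceil .$$
Then $\beta=t^{-2}$, $\epsilon_{ck}\le1$ and $\epsilon_{cd}\le2t^{-2}$. Claim B gives $\epsilon_c=O(\sqrt{\log t/t})$ and $\delta_c=O(t^{-7})$. However, $\kappa^2=t/n_p\to\infty$. ∎

**Intuition for the Correction.** Split the columns into $k$ blocks of about $1/\beta$ columns, and let the target choose one column in each block. Each report is then hidden among all the entries of its block. The protocol therefore behaves like $k$ independent shuffles of about $n_p/\beta$ entries each.

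**Several Piles.** We first bound the privacy loss of $k$ piles directly.

**Lemma 2.** *Consider $k$ independent piles with $\mu=ma>0$, and let $e^{-4\mu}\le\delta<1$. For every event $E$,*
$$P_1^{\otimes k}(E)\le e^\epsilon P_2^{\otimes k}(E)+\delta+2ke^{-\mu/8},\qquad\text{where }\epsilon=\sqrt{\frac{32k\log(1/\delta)}{\mu}}+\frac{2k}{\mu}.$$

*Proof.* By (2), the logarithm of the likelihood ratio is $L=\sum_{l=1}^k\log\frac{U_l+1}{V_l}$. Put $W_l=\log(U_l/V_l)$ if $U_l,V_l\ge\mu/2$, and $W_l=0$ otherwise. Except with probability $2ke^{-\mu/8}$, all these counts are at least $\mu/2$, and then $L\le\sum_lW_l+2k/\mu$.

Each $W_l$ is symmetric and satisfies $|W_l|\le2|U_l-V_l|/\mu$. For $0<s\le2$ we have $\cosh s-1\le s^2$, so
$$\mathbb E\,e^{s\mu W_l/2}=\mathbb E\cosh(s\mu W_l/2)\le\mathbb E\cosh\big(s(U_l-V_l)\big)=\big(1+2a(\cosh s-1)\big)^m\le e^{2\mu s^2}.$$
Hence $\Pr[\sum_lW_l>u]\le\exp(2k\mu s^2-s\mu u/2)$. This equals $\delta$ for $s=\sqrt{\log(1/\delta)/(2k\mu)}\le2$ and $u=\sqrt{32k\log(1/\delta)/\mu}$. Now apply (1). ∎

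**Privacy Analysis.** Define
$$\lambda=(n_p-1)e^{-\epsilon_{lk}},\qquad \rho=\frac{\beta^2d}{\lambda},\qquad \eta=d\cdot\Pr[\mathrm{Bin}(n-1,\beta)\ge n_p].$$
Here $\eta$ bounds the probability that the other users fill some column. It is zero when $n\le n_p$.

**Theorem 3.** *Let $\mathcal R$ be any $\epsilon_{lk}$-LDP randomizer, and let $e^{-\lambda}\le\delta<1$. Then the $d$ columns of SS-Double are jointly*
$$\Big(16\sqrt{\rho\log(1/\delta)}+16\rho,\ \ \delta+3de^{-\lambda/32}+\eta\Big)\text{-DP}.$$

*Proof.* Put $m=n_p-1$ and $K=\gamma e^{\epsilon_{lk}}$. Local privacy gives $\gamma\omega\le\mathcal R(x)\le K\omega$ for all $x$. In particular, $K\ge1$ and $m\gamma\ge\lambda$.

*Step 1: keep only blanket entries.* Condition on the other users' index sets. Except with probability $\eta$, each column consists of $m$ independent entries and one reserved dummy, which the target's report replaces if it is sent. Each of the $m$ entries can be drawn from $\omega$ with probability $\gamma$ and from a leftover law otherwise. Condition on these choices as well.

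Except with probability $de^{-\lambda/8}$, every column then has at least $M=1+\lceil m\gamma/2\rceil$ positions drawn from $\omega$, counting the reserved one. Keep the reserved position and $M-1$ of the others. The remaining entries can be restored by post-processing.

*Step 2: form blocks.* Let $r=\lfloor1/\beta\rfloor\ge1/(2\beta)$. Choose $k$ disjoint blocks of $r$ columns uniformly at random, and then one uniform column in each block. By symmetry this produces a uniform $k$-subset, so the target may sample in this way. Condition on the blocks. They are now independent, and columns outside them do not depend on the target.

*Step 3: deal a pile into each block.* Let $x_j$ and $x'_j$ be the target's $j$-th coordinates in $X$ and $X'$. Since $\mathcal R(x)\le K\omega$, there is a distribution $\nu_j$ with
$$\omega=\tfrac1{2K}\mathcal R(x_j)+\tfrac1{2K}\mathcal R(x_j')+\big(1-\tfrac1K\big)\nu_j .$$
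Take a pile with $rM-1$ random symbols and $a=1/(2K)$. Shuffle its $rM$ symbols and deal $M$ to each column of the block. In column $j$, replace the symbols $1,2,0$ by independent draws from $\mathcal R(x_j),\mathcal R(x'_j),\nu_j$, respectively.

The planted symbol lands in a uniform column and becomes the target's report. The other symbols become independent draws from $\omega$. So planting 1 reproduces the block under $X$, and planting 2 reproduces it under $X'$.

The output is therefore a post-processing of $k$ independent piles with
$$\mu=\frac{rM-1}{2K}\ge\frac{rm\gamma}{4K}=\frac{r\lambda}{4}.$$
Thus $\mu\ge\lambda/4$ and $k/\mu\le8\rho$. Apply Lemma 2, and note that $de^{-\lambda/8}+2ke^{-\mu/8}\le3de^{-\lambda/32}$. ∎

**Recovering the Printed Bound.** In our counterexample, $\beta\log(2\beta/\delta_{cd})$ tends to 0. When this quantity is large, the slack in (4) absorbs the double counting.

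**Corollary 1.** *For separately shuffled columns, Claim B holds if $n\le n_p$, $\epsilon_{ck}\le1/2$, $k\ge\log(1/\delta_{cd})$ and $\beta\log(2\beta/\delta_{cd})\ge6$.*

*Proof.* Write $\Lambda=\log(2\beta/\delta_{cd})\ge6/\beta$. By (3), $\lambda\ge(n_p-1)p=14\Lambda/\epsilon_{ck}^2\ge56\Lambda$. Since $\log(1/\delta_{cd})\le\Lambda+1/\beta\le\lambda$, Theorem 3 applies with $\delta=\delta_{cd}$.

Concavity of the logarithm gives $\epsilon_{cd}\ge\beta\epsilon_{ck}$, so $\rho\le k\epsilon_{cd}^2/(14\beta\Lambda)\le k\epsilon_{cd}^2/84$. The resulting $\epsilon$ is at most
$$\tfrac74\epsilon_{cd}\sqrt{k\log(1/\delta_{cd})}+\tfrac15k\epsilon_{cd}^2 .$$
This is below both terms of (4), because $\epsilon_{cd}\le1/2$ and $k\ge\log(1/\delta_{cd})$. Finally, $\eta=0$ and $e^{-3\Lambda/4}\le\beta^2$, so $3de^{-\lambda/32}\le3d\beta^2e^{-\Lambda}=\frac32k\delta_{cd}$. ∎

## Evaluations

Both evaluations are calculations on the binary instance from the proof of Theorem 2.

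**A Finite Violation.** Take $d=75755$, the dimension in FLAME's simulation of privacy amplification. Let $k=1$, $n=1000$, $n_p=1001$ and $\delta_{cd}=10^{-6}\beta$. Then $\epsilon_{ck}\approx0.901$, and Claim B gives $\epsilon_c<3.9\times10^{-5}$ and $\delta_c<10^{-10}$.

The other $dn_p-1$ signs are even in number. They sum to zero with some probability $\theta$, and $\binom{2h}{h}4^{-h}\ge1/(2\sqrt h)$ shows that $\theta\ge1/\sqrt{2dn_p}$. The event $T>0$ has probability $\frac12+\frac\theta4$ under $X$ and $\frac12-\frac\theta4$ under $X'$. The gap exceeds $4\times10^{-5}$, whereas Claim B allows at most $\frac12(e^{\epsilon_c}-1)+\delta_c<2\times10^{-5}$.

**Tightness.** Let $d,n_p\to\infty$ with $n\le n_p$ and $\log d=o(n_p)$, and let $k/\sqrt{dn_p}$ tend to a constant $\kappa>0$. Then $\rho\to3\kappa^2$, and the extra additive terms in Theorem 3 vanish. So it gives $\epsilon=O(\kappa\sqrt{\log(1/\delta)}+\kappa^2)$.

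By the central limit theorem, $T/\sqrt{dn_p}$ tends to $\mathcal N(\pm\kappa/2,1)$. Let $\bar\Phi$ be the standard Gaussian upper tail. Any pair $(\epsilon,\delta)$ valid along the sequence must satisfy, for all real $u$,
$$\bar\Phi(u)-\delta\le e^\epsilon\,\bar\Phi(u+\kappa)\le e^{\epsilon-\kappa u-\kappa^2/2}\,\bar\Phi(u).$$
For small $\delta$, choose $u$ with $(1-e^{-\kappa^2/4})\bar\Phi(u)=\delta$. This gives $\epsilon\ge\kappa u+\kappa^2/4$, and $u\sim\sqrt{2\log(1/\delta)}$ as $\delta\to0$. Hence Theorem 3 is tight up to a constant factor on these instances.

## Conclusion

Double amplification in one dimension follows from one likelihood ratio, one exponential moment and one average. For vectors, the printed theorem is false, and at a constant local budget privacy is governed by $\beta\sqrt{d/n_p}$. We have not optimized the dependence on very small local budgets. We have also not re-evaluated FLAME's experiments or its data-dependent Top-$k$ protocol.

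## Related Works

**Shuffling.** The blanket decomposition and the ratio-of-counts argument for randomized response are due to Balle et al. (2019). Piles, and the mixture decompositions in Lemma 1 and Step 3, are the *clones* of Feldman, McMillan, and Talwar (2021), whose analysis is the simplest earlier one that we know. Our simplification is in what follows that reduction. We never separately control the number of clones, and we need no convexity lemma for divergences. Rényi bounds for shuffling (Girgis et al. 2021) are an earlier way to combine many shuffles through moments, as Lemma 2 does.

**Subsampling.** Amplification by subsampling goes back to Kasiviswanathan et al. (2011), and Balle, Barthe, and Gaboardi (2018) give its tight form. The last line of the proof of Theorem 1 condenses the standard direct argument.

**Random Allocation and Dummies.** Participation in exactly $k$ of $d$ steps is studied by Feldman and Shenfeld (2025), from whom we take the reduction to $k$ blocks in Step 2. Balle et al. (2020) analyze a single random participation through shuffling. Chen et al. (2023) obtain amplification from coordinate sampling in private mean estimation. Feldman, McMillan, and Talwar (2026) use dummies to handle observable counts and truncated batches. We know of no earlier report that Claim B fails.
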